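# TWO ACTIONS NEED ONE DIMENSION, THREE NEED ARBITRARILY MANY: THE GEOMETRY OF BOUNDED-RATIONAL REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded-rational reinforcement learning charges an agent for the entropy of its representation after fixed Gaussian noise is added. The dimension of that representation is left as a design choice. We ask how many dimensions the optimum needs. With two actions and a policy head shared across time, one dimension suffices, in every partially observed task and at every penalty weight. With three actions, no dimension suffices for all tasks. For each $d$ we construct a three-action task in which every $d$-dimensional controller incurs at least $1+\Omega(d^{-17})$ times the cost of a controller of dimension $d+2$. Three-action tasks can also force any finite point configuration to appear in every nearly optimal representation. The advantage of extra dimensions is nevertheless bounded. Any controller with $K$ actions can be reproduced exactly in $K-1$ dimensions with its complexity multiplied by at most $\binom{K+1}{3}$, and no smaller dimension admits a finite factor.

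## 1 INTRODUCTION

A controller for a partially observed task compresses its history into a representation and acts on the result. Anonymous (2026) proposes adding fixed Gaussian noise to this representation and penalizing its entropy, pooled over the episode. That work bounds the statistical cost of local policy changes in terms of the entropy, and trains controllers with 128 or 256 latent coordinates. Its objective is defined at a fixed dimension. We ask how the best attainable value depends on that dimension.

There is a natural guess. A distribution over $K$ actions has $K-1$ degrees of freedom, and the penalty discourages distinctions that do not affect the action. One therefore expects $K-1$ dimensions to be enough, however complicated the environment is. Several related Gaussian problems have exactly this answer.

The guess is correct for two actions and fails without limit for three. The penalty pulls representations together, while the need to choose different actions reliably holds them apart. With two actions, these requirements can always be met on a line at no extra cost. With three, they can form a rigid framework that does not fit in any prescribed dimension.

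The paper makes three contributions. First, we show that a scalar representation with a threshold head is exactly optimal for two actions, and we give a formula for the least complexity of a policy. Second, we prove that three actions can require arbitrarily many dimensions and can force arbitrary latent geometry. Third, we identify $K-1$ as the exact dimension at which every controller can be reproduced with a bounded multiplicative increase in complexity.

## 2 RELATED WORK

**Information costs and bottlenecks.** Under rational inattention the agent may choose any channel. Then $K$ signals suffice for $K$ actions, and optimal choice has a logit form (Matějka & McKay, 2015). Cardinality bounds for the information bottleneck also concern unrestricted channels, and they depend on the source alphabet; see Tang & Chen (2026) for the sharp binary case. Fixed Gaussian noise, as in Kolchinsky et al. (2019) and Anonymous (2026), makes the cost depend on Euclidean distances. Our upper bounds concern this setting and are independent of the number of histories.

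**Gaussian problems solved in $K-1$ dimensions.** This many dimensions suffice for maximizing a positive semidefinite quadratic form in the Gaussian moments of a $K$-part partition (Khot & Naor, 2013). They also suffice for maximizing noise stability (Heilman & Tarter, 2021), although flat partitions can fail to be optimal with three parts (Heilman et al., 2016). The regular simplex is optimal for $K$ equiprobable signals of equal energy (Mulgund, 2026), and it appears in neural collapse (Papyan et al., 2020). For the bounded-rational objective, we show that no function of $K$ bounds the required dimension once $K\ge3$.

**Contractions and probit models.** Our upper bound combines three known tools with Gaussian isoperimetry. They are the Lipschitz property behind randomized smoothing (Cohen et al., 2019; Salman et al., 2019), inversion of choice probabilities (Hotz & Miller, 1993), and the entropic Kneser–Poulsen theorem (Aishwarya & Li, 2024). The Laplacian form of the probit Jacobian also appears in Milman & Neeman (2022). The additional step here is a global Lipschitz bound for probit inversion composed with an arbitrary smoothed head.

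**Graph realizations.** Our lower bound uses a positive semidefinite stress, following Connelly (1982). Göring et al. (2012) minimize squared norms subject to lower bounds on edge lengths. They show that bipartite graphs have one-dimensional optima and that general graphs can need high dimension. E.-Nagy et al. (2014) study related rank questions for semidefinite programs. Those constructions are free to choose the constraint graph. In our tasks, an observation has only two losses to specify, and these constrain its distance to *every* observation that prefers another action. The main work is to obtain rigidity under this restriction.

## 3 PRELIMINARIES

A task has $T$ decisions, $K\ge2$ actions and a bounded return. Write $H_t$ for the history before decision $t$. We use the objective of Anonymous (2026), rescaling representations so that the noise has unit variance.

A *controller* $w$ of dimension $d$ consists of bounded measurable encoders $Z_t=\phi_t(H_t)\in\mathbb R^d$ and a measurable head $\pi$ from $\mathbb R^d$ to action distributions. The head is shared across time unless stated otherwise. The action probabilities are

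$$w_t(\cdot\mid H_t)=q(Z_t),\qquad q(z)=\mathbb E\,\pi(z+\xi),\qquad \xi\sim\mathcal N(0,I_d).$$

For a bounded random vector $Z$, put $\mathsf I(Z)=I(Z;Z+\xi)$, where $\xi$ is independent standard Gaussian noise. Let $U$ be a uniform decision time, independent of the episode. With $J(w)$ the expected return and $\lambda>0$, the complexity and objective are

$$C(w)=\mathsf I(Z_U),\qquad F_\lambda(w)=J(w)-\lambda C(w).\tag{1}$$

Thus $C(w)$ is the entropy of the pooled noisy representation minus that of the noise. We write $\Phi$ for the standard normal distribution function.

## 4 THE COST OF DIMENSION

Let $V_d$ be the supremum of $F_\lambda$ over controllers of dimension $d$. Padding with zero coordinates shows that $V_d$ is nondecreasing. Put $V_\infty=\sup_dV_d$. For finite observation alphabets, requiring the encoder to be recurrent does not change $V_d$ (Lemma A.3).

We also measure the cost of preserving behavior. Call two controllers *equivalent* if their action probabilities agree at every history. Equivalent controllers have the same trajectory law and return. Let $\kappa(K,d)$ be the infimum of the numbers $\kappa$ with the following property: in every $K$-action task, every controller $w$ has an equivalent controller $w'$ of dimension $d$ with $C(w')\le\kappa C(w)$.

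**Theorem 4.1 (Three regimes).** *There is an absolute constant $c>0$ such that, for $d\ge1$,*

$$\begin{aligned}
&\kappa(2,d)=1,\\
&\kappa(K,d)=\infty &&\text{if } d<K-1,\\
&1+c\,d^{-17}\le\kappa(K,d)\le\tbinom{K+1}{3} &&\text{if } K\ge3\text{ and } d\ge K-1.
\end{aligned}$$

Section 5 gives the first two statements and the upper bound in the third. Section 6 gives the remaining bound in a stronger form, which allows the smaller controller to change its behavior.

## 5 PROBIT CONTROLLERS

A *probit controller* encodes one score for each action it uses and selects the largest noisy score. Adding a constant to all scores has no effect, so the representation can be taken in the zero-sum subspace. This subspace has dimension at most $K-1$.

**Theorem 5.1 (Reduction to $K-1$ dimensions).** *Every controller $w$ has an equivalent probit controller $w^{\rm pr}$, determined by the action probabilities of $w$, such that*

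$$C(w^{\rm pr})\le\binom{K+1}{3}\,C(w).$$

The factor is independent of the horizon, the observations, the original dimension and the smallest action probability. For three actions it is four. The proof in Appendix B constructs a Lipschitz map from the original representation to the scores.

**Why one dimension is exact for two actions.** When $K=2$, this map is a contraction and the factor is one.

**Corollary 5.1 (Optimal binary controllers).** *In every two-action task, $V_1=V_\infty$. If $w$ uses both actions, then over all dimensions and heads,*

$$\min_{w'\text{ equivalent to }w}C(w')=\mathsf I\Big(\Phi^{-1}\big(w_U(1\mid H_U)\big)\Big).\tag{2}$$

*A scalar encoder with a threshold head attains the minimum. The equality $V_1=V_\infty$ also holds when all encoders must obey a common norm bound.*

**Why fewer dimensions fail.** At low complexity, equally likely representations must be close together. The smoothed head is then almost linear and cannot produce more independent responses than its input has coordinates.

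**Proposition 5.1 (The threshold is sharp).** *If $d<K-1$, then $\kappa(K,d)=\infty$, already for tasks with one decision and $K$ observations.*

## 6 UNBOUNDED DIMENSION WITH THREE ACTIONS

The tasks in this section have one decision, so the results also cover time-dependent heads. Rewards are nonpositive, and every observation has an action of reward zero. Hence $-F_\lambda(w)$ is the controller's total cost: its regret plus its complexity penalty.

**Theorem 6.1 (No dimension suffices).** *There is an absolute constant $c>0$ with the following property. For every $d\ge1$ and $\lambda>0$, there are a three-action task with $(d+1)^2+3$ observations and a controller $w^*$ of dimension $d+2$ such that every controller $w$ of dimension $d$ satisfies*

$$-F_\lambda(w)\ \ge\ (1+c\,d^{-17})\,\big(-F_\lambda(w^*)\big)>0.$$

*In particular, $V_d<V_{d+2}$. The same holds for every $K\ge3$.*

The lower bound covers all measurable heads, including randomized ones, and every encoder radius.

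**How losses create a rigid framework.** The task has one routine observation and many rare alarms. The routine observation acts as an origin, and each alarm pays approximately its squared distance from that origin. Each alarm has a correct action, a costly mistake and a more costly mistake, in cyclic order. These losses surround its representation by two concentric balls, each of which the corresponding mistake must essentially avoid. We choose the radii so that the tangencies form a framework containing a subdivided complete graph. A sum-of-squares identity then determines the geometry of every cheapest arrangement. Appendices C and D give the construction.

**Which geometries can occur.** The framework can be built around any finite set of points.

**Theorem 6.2 (Three actions can force any geometry).** *Let $\zeta_1,\dots,\zeta_n$ be points in a Euclidean space, with $n\ge2$, and let $\lambda,\theta>0$. There are a three-action task with $n^2+3$ observations, $n$ of them marked, and numbers $\Lambda,\eta>0$ with the following property. If a controller of any dimension has $F_\lambda\ge V_\infty-\eta$, then its representations $z_1,\dots,z_n$ of the marked observations satisfy*

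$$\Big|\Lambda^{-1}\|\mathsf P(z_i-z_j)\|-\|\zeta_i-\zeta_j\|\Big|\le\theta\qquad\text{for all }i,j,$$

*where $\mathsf P$ is an orthogonal projection that removes a single direction.*

## 7 DISCUSSION AND CONCLUSION

The action probabilities of a controller largely determine the complexity it must pay. For two actions, equation (2) expresses the least complexity through the pooled law of one probability. For $K$ actions, the corresponding probit expression is accurate within a factor depending only on $K$. Predictable surroundings therefore help an optimized encoder through their effect on the variability of its decisions.

The optimal geometry has no comparably simple description. With three actions, the penalty can strictly prefer additional coordinates, because they let representations stay separated while moving closer to the routine one. A high-dimensional representation is thus not, by itself, evidence of incomplete compression.

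**Limitations.** The results concern optimal values over unrestricted encoders and heads, and make no claim about training. The recurrent implementation in Lemma A.3 uses the precision of the clean state. The three-action tasks have very rare observations with large losses, so their gap is polynomial in relative terms but tiny in absolute terms. We do not claim that the exponent $17$ or the factor $\binom{K+1}{3}$ is sharp, and we do not determine whether $\kappa(K,d)\to1$ as $d\to\infty$. For time-dependent heads, we prove Theorem 5.1 only with an additional $\log T$ term.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked, and no claim relies on numerical experiments.

## A GAUSSIAN TOOLS AND RECURRENT ENCODERS

We use two results without proof. In both, $\xi$ is standard Gaussian in $\mathbb R^m$.

**Gaussian isoperimetry** (Borell, 1975; Sudakov & Tsirelson, 1978). If $B^r$ is the closed $r$-neighborhood of a Borel set $B$, then $\Pr(\xi\in B^r)\ge\Phi\big(\Phi^{-1}(\Pr(\xi\in B))+r\big)$.

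**Entropic Kneser–Poulsen theorem** (Aishwarya & Li, 2024, Theorem 1.7). If $G:\mathbb R^m\to\mathbb R^m$ is 1-Lipschitz and $Z$ is independent of $\xi$, then $G(Z)+\xi$ has differential entropy at most that of $Z+\xi$.

**Lemma A.1 (Lipschitz images).** *Let $Z$ be bounded, let $k$ be a positive integer, and let $G$ be a $\sqrt k$-Lipschitz map between Euclidean spaces. Then $\mathsf I(G(Z))\le k\,\mathsf I(Z)$.*

*Proof.* Zero coordinates do not affect $\mathsf I$, so we may assume that the two spaces have equal dimension. Applying the preceding theorem to $x\mapsto G(x/\sqrt k)$ gives $\mathsf I(G(Z))\le\mathsf I(\sqrt kZ)$. Let $Y_j=Z+\xi_j$ for $j\le k$, with independent noises. Then $k^{-1/2}\sum_jY_j$ is $\sqrt kZ$ plus standard noise. Data processing and conditional independence give

$$\mathsf I(\sqrt kZ)\le I(Z;Y_1,\dots,Y_k)\le k\,\mathsf I(Z).\qquad\square$$

Write $\Gamma(p)=\Phi'(\Phi^{-1}(p))$. The next lemma is the randomized-smoothing bound cited in Section 2.

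**Lemma A.2 (Smoothed probabilities).** *Let $f:\mathbb R^m\to[0,1]$ be measurable and put $p(z)=\mathbb Ef(z+\xi)$. Unless $p\equiv0$ or $p\equiv1$, the function $p$ is smooth, takes values in $(0,1)$, and satisfies $\|\nabla p\|\le\Gamma(p)$. Thus $\Phi^{-1}\circ p$ is 1-Lipschitz.*

*Proof.* The first two claims follow from smoothness and positivity of the Gaussian density. Fix $z$ and a unit vector $e$. Put $N=\langle e,\xi\rangle$ and choose $t$ with $\Pr(N>t)=p(z)$. Pointwise, $(f(z+\xi)-\mathbf 1\{N>t\})(N-t)\le0$. Taking expectations gives

$$\partial_ep(z)=\mathbb E[f(z+\xi)N]\le\mathbb E[N\mathbf 1\{N>t\}]=\Gamma(p(z)).\qquad\square$$

**Lemma A.3 (Recurrence).** *Suppose the observation alphabet is finite. Restricting to encoders of the form $Z_t=f(Z_{t-1},A_{t-1},X_t)$, where $A_{t-1}$ is the last action, $X_t$ the new observation and $Z_{-1}=0$, leaves $V_d$ unchanged. This also holds under a bound $\|Z_t\|\le M$ with $M>0$.*

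*Proof.* There are finitely many histories. An arbitrarily small perturbation, within the norm bound if there is one, makes all their codes distinct and nonzero. Each code then identifies its history, so a suitable update $f$ exists. With the head fixed, history probabilities are continuous in the codes by Lemma A.2. The entropy of a finite mixture of unit Gaussians is continuous in its weights and means, by dominated convergence. Hence $J$ and $C$ converge as the perturbation vanishes. □

## B THE PROBIT REDUCTION

*Proof of Theorem 5.1.* Discard the actions with $q_a\equiv0$; this can only decrease the claimed factor. If one action remains, use a constant encoder. Otherwise $q$ takes values in the open probability simplex.

**Inverting the probit map.** For $x\in\mathbb R^K$, the probability that coordinate $a$ of $x+\xi$ is largest is

$$\Pi_a(x)=\int\Phi'(t-x_a)\prod_{b\ne a}\Phi(t-x_b)\,dt.$$

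For $b\ne a$ we have $\partial_b\Pi_a=-\gamma_{ab}$, where

$$\gamma_{ab}(x)=\int\Phi'(t-x_a)\Phi'(t-x_b)\prod_{l\ne a,b}\Phi(t-x_l)\,dt=\gamma_{ba}(x)>0.$$

Since $\Pi$ is invariant under adding a constant to all coordinates,

$$(D\Pi\,h)_a=\sum_{b\ne a}\gamma_{ab}(h_a-h_b).\tag{3}$$

This Jacobian is positive definite on $\mathcal H=\{x:\sum_ax_a=0\}$. Moreover, $\Pi=\nabla W$ for $W(x)=\mathbb E\max_a(x_a+\xi_a)$. For a strictly positive probability vector $p$,

$$W(x)-\langle p,x\rangle\ge\max_ax_a-\langle p,x\rangle\ge(\min_ap_a)(\max_ax_a-\min_ax_a).$$

The left side is therefore coercive and strictly convex on $\mathcal H$. Its unique minimizer is the unique solution of $\Pi(x)=p$ in $\mathcal H$. By the inverse function theorem, $\Pi$ is a diffeomorphism from $\mathcal H$ onto the open simplex.

Put $G=\Pi^{-1}\circ q$. Define $w^{\rm pr}$ by the encoder $G(Z_t)\in\mathcal H$ and the head that selects the largest coordinate. Projecting the noise onto $\mathcal H$ does not change that selection. Hence $w^{\rm pr}$ has dimension $K-1$ and is equivalent to $w$.

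**A lower bound on each cut.** Let $B$ be a nonempty proper set of actions, and write $\Pi_B=\sum_{a\in B}\Pi_a$ and $q_B=\sum_{a\in B}q_a$. The function $g(y)=\max_{a\in B}y_a-\max_{b\notin B}y_b$ is $\sqrt2$-Lipschitz. For $r\ge0$, isoperimetry gives

$$\Pi_B(x+r\mathbf 1_B)=\Pr\{g(x+\xi)\ge-r\}\ge\Phi\Big(\Phi^{-1}(\Pi_B(x))+r/\sqrt2\Big).$$

Equality holds at $r=0$. Taking right derivatives and using (3),

$$\sum_{a\in B,\,b\notin B}\gamma_{ab}\ge\Gamma(\Pi_B)/\sqrt2.\tag{4}$$

**The Lipschitz constant.** Fix $z$ and a unit vector $e$, and let $h=\partial_eG(z)\in\mathcal H$. Relabel the actions so that $h_1\ge\dots\ge h_K$, and take $B=\{1,\dots,k\}$ with $k<K$. Since $\Pi\circ G=q$, Lemma A.2 and equations (3)–(4) give

$$\Gamma(q_B)\ge\partial_eq_B=\sum_{a\le k<b}\gamma_{ab}(h_a-h_b)\ge(h_k-h_{k+1})\,\Gamma(q_B)/\sqrt2.$$

Thus every consecutive gap is at most $\sqrt2$. Because the coordinates of $h$ sum to zero,

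$$\|h\|^2=\frac1K\sum_{a<b}(h_a-h_b)^2\le\frac2K\sum_{a<b}(b-a)^2=\frac{K(K^2-1)}6=\binom{K+1}3.$$

The two controllers have the same trajectory law, so $C(w^{\rm pr})=\mathsf I(G(Z_U))$. Lemma A.1 completes the proof. □

**Time-dependent heads.** Apply the construction separately at each time, and write $k=\binom{K+1}3$. The chain rule and concavity of mutual information in the input law give

$$C(w^{\rm pr})\le\log T+\frac1T\sum_t\mathsf I(G_t(Z_t))\le\log T+\frac kT\sum_t\mathsf I(Z_t)\le\log T+k\,C(w).$$

*Proof of Corollary 5.1.* For $K=2$, we have $\Pi_1(x)=\Phi((x_1-x_2)/\sqrt2)$. In an orthonormal coordinate on $\mathcal H$, therefore, $G=\Phi^{-1}\circ q_1$. All equivalent controllers have the same probit controller, and Theorem 5.1 says that its complexity is at most that of each of them. This proves (2) and $V_1=V_\infty$. It also proves $\kappa(2,d)=1$, since the minimum in (2) can be positive. Finally, $|G(z)-G(0)|\le\|z\|$, so translating the code and the threshold by $G(0)$ preserves any norm bound. □

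*Proof of Proposition 5.1.* Take $K$ equally likely observations. Encode observation $i$ as $\varepsilon e_i\in\mathbb R^K$ and select the largest noisy coordinate. The bound $\mathsf I(Z)\le\mathbb E\|Z\|^2/2$ gives $C\le\varepsilon^2/2$. By symmetry and (3), the action law at observation $i$ is

$$\mathbf 1/K+\vartheta_\varepsilon(e_i-\mathbf 1/K),\qquad \vartheta_\varepsilon/\varepsilon\to K\gamma_{12}(0)>0\quad(\varepsilon\to0).$$

Suppose there are equivalent controllers in dimension $d<K-1$ with complexity $O(\varepsilon^2)$. Let $z_i$ be their codes and $q$ their smoothed heads. Complexity is the average KL divergence from $\mathcal N(z_i,I)$ to the mixture of these laws. Pinsker's inequality therefore bounds their pairwise total variation distances by $O(\varepsilon)$. These distances equal $2\Phi(\|z_i-z_j\|/2)-1$, so $\|z_i-z_j\|=O(\varepsilon)$.

As $d<K-1$, some unit vector $a\in\mathbb R^{K-1}$ satisfies $\sum_{i<K}a_i(z_i-z_K)=0$. For any head, second derivatives of each coordinate of $q$ along unit directions are bounded by $\mathbb E|\xi_1^2-1|\le2$. Taylor expansion at $z_K$ yields

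$$\sum_{i<K}a_i\big(q(z_i)-q(z_K)\big)=O(\varepsilon^2).$$

By equivalence, the left side equals $\vartheta_\varepsilon\sum_{i<K}a_i(e_i-e_K)$, which has norm at least $\vartheta_\varepsilon$. This is impossible for small $\varepsilon$. □

## C A CONFIGURATION THAT CANNOT BE FLATTENED

Fix $n\ge2$ and vectors $\zeta_1,\dots,\zeta_n\in\mathbb R^m$ with $\sum_i\zeta_i=0$ and $\|\zeta_i\|\le1$. We first choose a sufficiently small absolute constant $\delta>0$. Bounds written $O(\delta)$ are uniform in all other parameters. Once $\delta$ is fixed, the remaining implied constants and the positive constants $c,c_0,c_1$ are absolute.

### C.1 THE GRAPH AND ITS RADII

The vertex set $\mathcal S$ has $n^2+2$ elements in three classes, indexed modulo three:

$$\mathcal S_1=\{b_1\}\cup\{u_{ij}:i<j\},\qquad \mathcal S_2=\{b_2\}\cup\{v_{ij}:i<j\},\qquad \mathcal S_3=\{y_1,\dots,y_n\}.$$

The edges are $b_1b_2$, all $b_1y_i$ and $b_2y_i$, and the three edges of each path $y_i-u_{ij}-v_{ij}-y_j$. A *configuration* $x$ assigns a vector $x_s$ to each vertex. We also denote these vectors by the names of their vertices.

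**A planar configuration.** Put $t_i=\delta(n+1-2i)/n$. Then $\sum_it_i=0$, and $t_i-t_j\ge2\delta/n$ for $i<j$. Choose distinct multiples $\tau_{ij}$ of $\delta/n^2$ in $(0,\delta]$. Define

$$b_1^0=(-\sqrt3,-1),\qquad b_2^0=(\sqrt3,-1),\qquad y_i^0=(t_i,2),$$

$$u_{ij}^0=(1-\tau_{ij})b_1^0+\tau_{ij}y_i^0,\qquad v_{ij}^0=(1-\tau_{ij})b_2^0+\tau_{ij}y_j^0.$$

The three classes lie within $O(\delta)$ of the *corners* $b_1^0$, $b_2^0$ and $(0,2)$. The corners have norm two and sum to zero.

Fix a pair $i<j$ and suppress its indices on $u$, $v$ and the following coefficients. There are unique $\alpha,\beta,\mu,\nu=1+O(\delta)$ for which the planar configuration satisfies

$$\alpha u+v+\mu y_i=0,\qquad u+\beta v+\nu y_j=0.\tag{5}$$

We may assume that all four lie in $[1/2,2]$. Put $\Delta=\alpha\beta-1$. Taking determinants in (5) gives

$$\Delta\det(u^0,v^0)=\mu\nu\det(y_i^0,y_j^0)=2\mu\nu(t_i-t_j).$$

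Since $\det(u^0,v^0)=2\sqrt3+O(\delta)$, we obtain

$$c/n\le\Delta\le3.\tag{6}$$

**Lifting out of the plane.** Let $\varepsilon=c_0n^{-3}$, with $c_0$ chosen below. Define $x^*$ in $\mathbb R^{2+m}$ by $b_a^*=(b_a^0,0)$, $y_i^*=(y_i^0,\varepsilon\zeta_i)$, and

$$u^*=\frac{\nu y_j^*-\beta\mu y_i^*}{\Delta},\qquad v^*=\frac{\mu y_i^*-\alpha\nu y_j^*}{\Delta}.$$

These vectors solve (5). Their planar components are unchanged, and their new components have norm $O(n\varepsilon)$.

**Two radii per vertex.** For either configuration, define inner radii $r_s$ and outer radii $R_s$ by requiring

$$r_s+R_{s'}=\|x_s-x_{s'}\|\quad\text{on each edge with }s\in\mathcal S_a,\ s'\in\mathcal S_{a+1}.\tag{7}$$

We normalize these equations by setting

$$r_s=-(x_s)_1-0.1\ \ (s\in\mathcal S_1),\qquad r_{b_2}=\sqrt3-0.1,\qquad R_{b_1}=\sqrt3+0.1.$$

The edges between $\mathcal S_1$ and $\mathcal S_2$ form a perfect matching. Those between $\mathcal S_2$ and $\mathcal S_3$ form a spanning tree of depth two rooted at $b_2$. Those between $\mathcal S_3$ and $\mathcal S_1$ form such a tree rooted at $b_1$. Hence the radii exist and are unique, and each involves at most two edge lengths.

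**Lemma C.1 (Separation).** *For suitable $\delta$ and $c_0$, each $x_s^*$ is within $0.05$ of its corner, and the radii of $x^*$ satisfy $1.6\le r_s\le1.7$ and $1.8\le R_s\le1.9$. Moreover,*

$$\|x_s^*-x_{s'}^*\|\ge r_s+R_{s'}\qquad\text{for all }s\in\mathcal S_a,\ s'\in\mathcal S_{a+1}.\tag{8}$$

*Proof.* We first show that each non-edge has slack at least $cn^{-4}$ in the planar configuration.

Matched vertices of $\mathcal S_1$ and $\mathcal S_2$ have the same height. Hence $R_{s'}=(x_{s'}^0)_1+0.1$ on $\mathcal S_2$, and $r_s+R_{s'}$ is the horizontal distance for every pair from these two classes. The heights of an unmatched pair differ by at least $3\delta/n^2$. Pythagoras gives the claimed slack.

The non-edges between $\mathcal S_2$ and $\mathcal S_3$ are the pairs $v_{ij},y_k$ with $k\ne j$. Since $v^0=v_{ij}^0$ lies on the segment from $b_2^0$ to $y_j^0$, equation (7) gives $r_v=r_{b_2}-\|v^0-b_2^0\|$. The slack is therefore

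$$\|v^0-y_k^0\|+\|v^0-b_2^0\|-\|y_k^0-b_2^0\|\ \ge\ \|v^0-b_2^0\|(1-\cos\psi),$$

where $\psi$ is the angle at $b_2^0$ between $y_j^0$ and $y_k^0$. The inequality follows by projecting $y_k^0-v^0$ onto the direction of $y_k^0-b_2^0$. Here $\|v^0-b_2^0\|\ge3\delta/n^2$, and

$$\sin\psi=\frac{3|t_j-t_k|}{\|y_j^0-b_2^0\|\,\|y_k^0-b_2^0\|}\ge c/n.$$

The slack is again at least $cn^{-4}$. The pairs $y_k,u_{ij}$ with $k\ne i$ are handled identically, using $R_u=R_{b_1}-\|u^0-b_1^0\|$.

Planar distances between different classes exceed three. The lift is orthogonal to the plane, so it changes these distances, and hence the radii, by $O(n^2\varepsilon^2)=O(c_0^2n^{-4})$. A small $c_0$ preserves every strict inequality, and edges satisfy (8) by definition. Finally, the planar radii are $r_s=\sqrt3-0.1+O(\delta)$ and $R_s=\sqrt3+0.1+O(\delta)$. The numerical bounds follow for small $\delta$ and $c_0$. □

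From now on, $r_s$ and $R_s$ denote the radii of $x^*$.

### C.2 A SUM-OF-SQUARES CERTIFICATE

Call a configuration, in any dimension, *admissible* if each edge is at least as long as in $x^*$.

**Lemma C.2 (Rigidity of the minimum).** *There are weights $p_s>0$ such that $\mathcal E(x)=\sum_sp_s\|x_s\|^2$ and $\mathcal E^*=\mathcal E(x^*)$ have the following properties.*

1. *We have $\mathcal E^*=O(n^2)$. Every admissible $x$ satisfies $\mathcal E(x)\ge\mathcal E^*$, and equality forces all edge lengths to equal those of $x^*$.*
2. *If $x$ is admissible and $\mathcal E(x)\le\mathcal E^*+\eta$ with $0\le\eta\le1/n$, then $|\langle y_i,y_j\rangle-\langle y_i^*,y_j^*\rangle|=O(\sqrt{n\eta})$ for all $i,j$.*

*Proof.* For an arbitrary configuration and each pair $i<j$, let $P=\alpha u+v+\mu y_i$ and $Q=u+\beta v+\nu y_j$ be the residuals of (5). Define

$$S_{ij}=\frac{\beta\|P\|^2-2\langle P,Q\rangle+\alpha\|Q\|^2}{\mu\nu},\qquad S_0=\Big\|n(b_1+b_2)+\sum_iy_i\Big\|^2.$$

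The matrix of the numerator has determinant $\Delta$ and trace at most four. By (6),

$$S_{ij}\ge\frac cn\big(\|P\|^2+\|Q\|^2\big).\tag{9}$$

Thus $S=S_0+\sum_{i<j}S_{ij}$ is nonnegative. It vanishes at $x^*$, because $\sum_it_i=0$ and $\sum_i\zeta_i=0$.

Expanding $S_{ij}$, its terms involving two distinct vertices are

$$-2\langle y_i,y_j\rangle+\frac{2\Delta}{\mu\nu}\big(\langle u,v\rangle+\mu\langle u,y_i\rangle+\nu\langle v,y_j\rangle\big).$$

The first term cancels the term $2\langle y_i,y_j\rangle$ of $S_0$. The cross terms of $S$ are therefore $2\omega_{ss'}\langle x_s,x_{s'}\rangle$, with $ss'$ ranging over the edges. The weight is $n^2$ on $b_1b_2$ and $n$ on each $b_ay_i$. On the three edges of a path the weights are $\Delta/\nu$, $\Delta/(\mu\nu)$ and $\Delta/\mu$. All are at least $c/n$, and their sum is $O(n^2)$.

Define

$$\mathcal E(x)=S(x)+\sum_{ss'\text{ edge}}\omega_{ss'}\|x_s-x_{s'}\|^2.$$

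All cross terms cancel. The remaining coefficients $p_s$ are positive because $S\ge0$ and every vertex meets an edge. Also,

$$\mathcal E(x)-\mathcal E^*=S(x)+\sum_{ss'\text{ edge}}\omega_{ss'}\big(\|x_s-x_{s'}\|^2-\|x_s^*-x_{s'}^*\|^2\big).\tag{10}$$

Every term on the right is nonnegative for admissible $x$. This proves part 1.

For part 2, put $\chi=\sqrt{n\eta}\le1$ and fix $i<j$. By (9) and (10), $\|P\|$ and $\|Q\|$ are $O(\chi)$. The squared lengths of the three path edges differ from their starred values by $O(\chi^2)$, so in particular they are bounded. Now

$$u-y_i=\Big(1+\frac\alpha\mu\Big)u+\frac v\mu-\frac P\mu,\qquad v-y_j=\frac u\nu+\Big(1+\frac\beta\nu\Big)v-\frac Q\nu.$$

Hence the three numbers

$$\|u-v\|^2,\qquad \|(1+\alpha/\mu)u+v/\mu\|^2,\qquad \|u/\nu+(1+\beta/\nu)v\|^2$$

differ from their starred values by $O(\chi)$. They are linear functions of $(\|u\|^2,\langle u,v\rangle,\|v\|^2)$, with matrix

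$$\begin{pmatrix}1&-2&1\\4&4&1\\1&4&4\end{pmatrix}+O(\delta).$$

The displayed integer matrix has determinant $54$, so the inverse is uniformly bounded for small $\delta$. Thus the Gram matrix of $u,v$ is within $O(\chi)$ of its starred value. Substituting $y_i=(P-\alpha u-v)/\mu$ and $y_j=(Q-u-\beta v)/\nu$ gives the same conclusion for the Gram matrix of $y_i,y_j$. □

**Corollary C.1 (An energy gap).** *Take $\zeta_i=e_i-\mathbf 1/n$ in the zero-sum subspace of $\mathbb R^n$, so that $x^*$ lies in $\mathbb R^{n+1}$. Every admissible configuration in $\mathbb R^{n-1}$ satisfies $\mathcal E(x)\ge(1+c_1n^{-17})\mathcal E^*$.*

*Proof.* With $t=(t_1,\dots,t_n)^\top$, the Gram matrix of the $y_i^*$ is

$$tt^\top+4\,\mathbf 1\mathbf 1^\top+\varepsilon^2(I-\mathbf 1\mathbf 1^\top/n)\succeq\varepsilon^2I.$$

The Gram matrix of $n$ vectors in $\mathbb R^{n-1}$ is singular. The two matrices thus differ by at least $\varepsilon^2$ in operator norm. Put $\eta=\mathcal E(x)-\mathcal E^*$. Either $\eta>1/n$, or Lemma C.2 gives $c_0^2n^{-6}=\varepsilon^2=O(n\sqrt{n\eta})$. In both cases $\eta\ge cn^{-15}$. Divide by $\mathcal E^*=O(n^2)$. □

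## D FROM CONFIGURATIONS TO TASKS

Fix a configuration $x^*$ from Appendix C, in dimension $D=m+2$, and put $\bar p=\sum_sp_s$. In this appendix the configuration stays fixed while a scale $L$ tends to infinity. Implied constants may depend on the configuration, but not on the controller's dimension.

**The task.** Put $\rho=e^{-L^3}$, with $L$ large enough that $\rho\bar p<1$. There is one decision. The observation is $s\in\mathcal S$ with probability $\rho p_s$, and is a routine symbol $o$ otherwise. For standard Gaussian $\xi_D$ in $\mathbb R^D$, let

$$\Psi(r)=\Pr\{\|\xi_D\|\ge r\}=e^{-r^2/2+o(r^2)}\qquad(r\to\infty).$$

All actions have zero loss at $o$. For $s\in\mathcal S_a$, the losses are

$$\ell(s,a)=0,\qquad \ell(s,a+1)=\frac1{\Psi(Lr_s)},\qquad \ell(s,a-1)=\frac1{\Psi(LR_s)}.$$

The reward is $-\lambda\ell$. Write $\mathcal L(w)=-F_\lambda(w)/\lambda=\mathbb E\ell+C(w)$.

**Lemma D.1 (A controller from the configuration).** *There is a controller $w_L$ of dimension $D$ with $C(w_L)>0$ and*

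$$\mathcal L(w_L)\le\rho\big(L^2\mathcal E^*/2+2\bar p\big).$$

*Proof.* Around each $x_s^*$, draw the open inner and outer balls of radii $r_s$ and $R_s$. By (8), inner balls of class $a$ miss outer balls of class $a+1$. In particular, inner balls of different classes are disjoint.

No point $y$ lies in outer balls of all three classes. Its mean squared distance to the corners is $\|y\|^2+4$, so it is at distance at least two from some corner. By Lemma C.1, it then lies outside every outer ball of that class.

Define $g(y)=a$ if $y$ lies in an inner ball of class $a$. Otherwise, let $g(y)$ be the first $a$ for which $y$ lies in no outer ball of class $a+1$. In both cases, $g(y)=a$ implies that $y$ avoids the inner balls of class $a-1$ and the outer balls of class $a+1$. Equivalently, for $s\in\mathcal S_a$, the function $g$ never equals $a+1$ on the inner ball of $s$, and never equals $a-1$ on its outer ball.

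Encode $o$ as zero and $s$ as $Lx_s^*$, and use the head $y\mapsto g(y/L)$. Given $s$, the two mistakes have probabilities at most $\Psi(Lr_s)$ and $\Psi(LR_s)$. The conditional expected loss is thus at most two. The code is nonconstant, so $0<C(w_L)\le\mathbb E\|Z\|^2/2=\rho L^2\mathcal E^*/2$. □

**Lemma D.2 (A configuration from controllers).** *Consider controllers along a sequence $L\to\infty$, with codes $z_o,z_s$ and costs at most $(B+o(1))\rho L^2/2$, where $B<\infty$. Along a subsequence, and up to linear isometries, the configurations $((z_s-z_o)/L)_{s\in\mathcal S}$ converge to an admissible $x$ with $\mathcal E(x)\le B$. If all the controllers have dimension $d$, then $x$ lies in $\mathbb R^d$.*

*Proof.* Translate the codes and the head so that $z_o=0$.

**Complexity bounds the energy.** Let $\mathsf M$ be the law of the noisy representation, and put $k_s=D_{\rm KL}(\mathcal N(z_s,I)\,\|\,\mathsf M)$. Then $C\ge\rho\sum_sp_sk_s$, so each $k_s$ is $O(L^2)$. For $z_s\ne0$, consider the half-space

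$$A_s=\big\{y:\langle y,z_s/\|z_s\|\rangle\ge\|z_s\|-\sqrt L\big\}.$$

It has probability $\Phi(\sqrt L)$ under $\mathcal N(z_s,I)$. Separating the routine observation from the others gives

$$\mathsf M(A_s)\le\exp\!\big(-(\|z_s\|-\sqrt L)_+^2/2\big)+\bar p\,e^{-L^3}.$$

For any two laws and any event, data processing gives $D_{\rm KL}(\mathsf N\|\mathsf M)\ge \mathsf N(A)\log(1/\mathsf M(A))-\log2$. Therefore

$$k_s\ge\Phi(\sqrt L)\min\big\{(\|z_s\|-\sqrt L)_+^2/2,\ L^3\big\}-\log(2+2\bar p).$$

This also holds when $z_s=0$. Since $k_s=O(L^2)$, the minimum equals its first argument for large $L$. It follows that $\|z_s\|=O(L)$ and $k_s\ge\|z_s\|^2/2-o(L^2)$.

The codes span at most $|\mathcal S|$ dimensions, so we may place them isometrically in a fixed space. We take this space to be $\mathbb R^d$ if the controllers have dimension $d$. A subsequence of $(z_s/L)_s$ converges to a configuration $x$, and the preceding bounds give $\mathcal E(x)\le B$.

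**Losses bound the edge lengths.** The conditional expected loss at each $s$ is $O(L^2)$. Take an edge with $s\in\mathcal S_a$ and $s'\in\mathcal S_{a+1}$. Since $r_s\le R_s$,

$$1-q_a(z_s)\le O(L^2)\Psi(Lr_s),\qquad q_a(z_{s'})\le O(L^2)\Psi(LR_{s'}).$$

Both right sides tend to zero, so $q_a$ is nonconstant for large $L$. Using $\log\Phi(-r)\sim-r^2/2$ and Lemma A.2,

$$\|z_s-z_{s'}\|\ge\Phi^{-1}(q_a(z_s))-\Phi^{-1}(q_a(z_{s'}))\ge L(r_s+R_{s'})-o(L).$$

By (7), the limit $x$ is admissible. □

*Proof of Theorem 6.1.* Use Corollary C.1 with $n=d+1$. Then $D=d+2$ and the task has $n^2+3$ observations. Put $\gamma=c_1n^{-17}$.

For all sufficiently large $L$, every controller of dimension $d$ has cost at least $(1+2\gamma/3)\rho L^2\mathcal E^*/2$. Otherwise Lemma D.2 would produce an admissible configuration in $\mathbb R^{n-1}$ that contradicts Corollary C.1. Lemma D.1 gives $0<\mathcal L(w_L)\le(1+o(1))\rho L^2\mathcal E^*/2$. Fix a large $L$ and take $w^*=w_L$. Every $w$ of dimension $d$ then satisfies

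$$\mathcal L(w)\ge(1+\gamma/2)\,\mathcal L(w^*).\tag{11}$$

Since $n\le2d$, this is the claimed bound.

For $K>3$, add copies of action 3. Merging these copies in any head preserves both return and complexity, so (11) remains valid. □

*Proof of Theorem 4.1.* After Appendix B, only the lower bound for $K\ge3$ remains. A controller $w$ of dimension $d$ that is equivalent to $w^*$ has the same nonnegative expected loss. Subtracting this loss in (11) gives $C(w)\ge(1+\gamma/2)C(w^*)$, and $C(w^*)>0$. □

*Proof of Theorem 6.2.* Translate and rescale the points so that $\sum_i\zeta_i=0$ and $\|\zeta_i\|\le1$, adjusting $\theta$ and $\Lambda$ accordingly. Build the task from these points and mark the observations $y_i$.

Let $x$ be admissible with $\mathcal E(x)\le\mathcal E^*$. By Lemma C.2, its edge lengths and its distances $\|y_i-y_j\|$ equal those of $x^*$. The edge lengths also determine

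$$2\langle y_i-y_j,b_2-b_1\rangle=\|y_i-b_1\|^2-\|y_i-b_2\|^2-\|y_j-b_1\|^2+\|y_j-b_2\|^2.$$

Let $\mathsf P$ remove the direction $b_2-b_1$. The distances $\|\mathsf P(y_i-y_j)\|$ are therefore the same as in $x^*$. In $x^*$, that direction is the first coordinate axis and $y_i^*-y_j^*=(t_i-t_j,0,\varepsilon(\zeta_i-\zeta_j))$. Hence

$$\|\mathsf P(y_i-y_j)\|=\varepsilon\|\zeta_i-\zeta_j\|.\tag{12}$$

Set $\eta=\lambda\rho$ and $\Lambda=\varepsilon L$. For a given controller, let $\mathsf P$ remove the direction $z_{b_2}-z_{b_1}$. By Lemma D.1, every controller with $F_\lambda\ge V_\infty-\eta$ has cost at most $(\mathcal E^*+o(1))\rho L^2/2$.

Suppose the conclusion failed for arbitrarily large $L$. Lemma D.2 would give a subsequence of violating controllers whose rescaled codes converge to an admissible $x$ with $\mathcal E(x)\le\mathcal E^*$. The projected distances are continuous at $x$, because $b_1\ne b_2$ there. This contradicts (12), so every sufficiently large $L$ gives the required task. □
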